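# How Much Efficiency Can Covariate-Adaptive Randomization Restore to the Log-Rank Test?

Claude

*Autonomous unpublished manuscript*

## Abstract

When prognostic covariates act through a Cox model, the log-rank test is less efficient than the score test that models them. Ye and Shao (2020) showed that stratified randomization with a calibrated variance removes part of this loss, but not all of it. We bound that part from both sides, for a true Cox model with bounded baseline covariates, equal allocation and treatment-independent censoring.

Let $e_0$ and $e_1$ be the Pitman efficiencies, relative to the score test, of the log-rank test under simple randomization and of the calibrated log-rank test under full stratification. We prove that $e_1\ge\sqrt{e_0}$ when censoring is covariate-free and new better than used on the baseline cumulative hazard scale, as with a common follow-up time. This bound is sharp at every $e_0$. Under arbitrary covariate-free censoring, $e_1$ is bounded away from 1 whenever $e_0$ is, and its largest possible limit as $e_0\to0$ is exactly $3/4$. If censoring may depend on covariates, every pair with $0<e_0\le e_1\le1$ can be approached. The results also apply to the optimally covariate-adjusted log-rank test.

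## 1 Introduction

A survival trial can use prognostic factors in two places. They can be balanced when treatments are assigned, or entered into a Cox model when the data are analysed. The first choice keeps the log-rank statistic and requires no model. An investigator who makes it needs to know how many extra patients it may cost.

The cost of ignoring the factors in both places has been studied for a long time. Omitting a covariate attenuates the hazard ratio (Gail et al., 1984) and lowers the efficiency of the log-rank test (Lagakos and Schoenfeld, 1984; Morgan, 1986; Kong and Slud, 1997). Schoenfeld and Tsiatis (1987) modified the test for highly stratified trials. Oakes and Jeong (1998) and Oakes and Feng (2010) compared rank tests under particular frailty distributions, the latter for paired data.

The closest work to ours is Ye and Shao (2020). They obtained the efficacy of a calibrated log-rank test under a large class of covariate-adaptive designs. In the notation of the abstract, they proved
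$$e_0\le e_1\le1,\tag{1}$$
with $e_1<1$ when the covariates have an effect. This contrasts with linear models, where the design can match correct modelling (Shao et al., 2010).

The same gain is available at the analysis stage through augmentation (Lu and Tsiatis, 2008; Ye et al., 2024). Zhou et al. (2026) express that gain as a squared correlation with martingale residuals, and Zhang et al. (2026) expand it for weak covariates. These results compare the adjusted test with the unadjusted one. To our knowledge, no inequality valid for all covariate distributions says where $e_1$ lies in the interval (1).

We give three results of this kind, in the spirit of Hodges and Lehmann (1956). All assume a true Cox model with baseline covariates.

First, under an ageing condition on censoring, $e_1\ge\sqrt{e_0}$. The fully stratified trial then needs at most the geometric mean of the sample sizes of the other two approaches, so it saves at least half of the excess patients.

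Second, under any covariate-free censoring, the second inequality in (1) has a gap depending only on $e_0$. In the limit $e_0\to0$, the efficiency $e_1$ cannot exceed $3/4$.

Third, we construct examples showing that $\sqrt{e_0}$ and $3/4$ are best possible, and that (1) cannot be improved without conditions on censoring.

Section 2 gives the setting and the known efficacy formulas. Section 3 presents the bounds and examples, Section 4 gives numerical values, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Design and Hypothesis Testing

### 2.1 Design

Each of $n$ patients has a vector $V$ of baseline covariates. The design uses a function $Z$ of $V$ with finitely many levels, and assigns treatment $I_i\in\{0,1\}$ with $E(I_i\mid Z_1,\dots,Z_n)=1/2$. Let $n_z$ be the size of stratum $z$ and $D_n(z)=\sum_{i:Z_i=z}(2I_i-1)$. We consider the two classes of Ye and Shao (2020).

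- **(D1)** $D_n(z)=o_p(n_z^{1/2})$ for each $z$. In this case put $\nu_D=0$.
- **(D2)** The imbalances are independent across strata, and $n_z^{-1/2}D_n(z)$ converges in distribution to $N(0,\nu_D)$ with $0<\nu_D\le1$.

Stratified permuted blocks and stratified biased coins satisfy (D1). Simple randomization satisfies (D2) with $\nu_D=1$.

### 2.2 Hypothesis testing

The patients' covariates and potential failure and censoring times are independent and identically distributed. We assume the following throughout.

- **(C1)** Given $Z_1,\dots,Z_n$, the assignments are independent of the covariates and potential times.
- **(C2)** In each arm, the failure time $T$ and censoring time $C$ are independent given $V$.
- **(C3)** The distribution of $C$ given $V$ is the same in both arms.

We also assume that the true hazard in arm $j$, given $V$, is
$$\lambda_0(t)e^{\theta j}r,\qquad r=\exp(\beta'W),\tag{2}$$
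where $\lambda_0>0$, $W$ is a bounded function of $V$, and the information matrix for $\beta$ is nonsingular. We test $\theta=0$, and take all expectations under this hypothesis.

The tests are unchanged by increasing transformations of time. We therefore **measure time by the baseline cumulative hazard**, so that $T$ is exponential with rate $r$ given $V$. Follow-up ends at a finite $\tau$, with $0<C\le\tau$ and $P(C=\tau)>0$. Censoring is *covariate-free* if $C$ is independent of $V$.

Put $X=\min(T,C)$, $\delta=1\{T\le C\}$, $Y(t)=1\{X\ge t\}$ and $d=E\delta$. The pooled hazard and the log-rank residual are
$$\lambda(t)=\frac{E\{rY(t)\}}{E\{Y(t)\}},\qquad O=\delta-\int_0^X\lambda(t)\,dt.$$
As the terminal value of a counting process martingale, $O$ has mean 0 and variance $d$. Define
$$m=1-\frac1d\int_0^\tau t\,E\big[Y(t)\{r-\lambda(t)\}^2\big]dt,\qquad v=\frac{E\{\operatorname{var}(O\mid V)\}}{d}.\tag{3}$$
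Appendix A.1 shows that $0<m\le\sqrt v\le1$.

The calibrated log-rank test $T_{CL}$ divides the usual log-rank numerator by a standard error that is consistent under the design. We use the following result of Ye and Shao (2020; Section 3.3 of the arXiv version). Under (D1) or (D2) and $\theta=\gamma/\sqrt n$, the Cox score statistic converges in distribution to $N(\gamma\sigma_S,1)$, and $T_{CL}$ to $N(\gamma\sigma_L^2/\sigma_C,1)$, where
$$\sigma_S^2=\frac d4,\qquad\sigma_L^2=\frac{md}4,\qquad\sigma_C^2=\frac{d-(1-\nu_D)\operatorname{var}\{E(O\mid Z)\}}4.$$
The Pitman efficiency of $T_{CL}$ relative to the score test is therefore
$$e_\omega=\frac{m^2}{1-\omega(1-v)},\qquad\omega=(1-\nu_D)\frac{\operatorname{var}\{E(O\mid Z)\}}{\operatorname{var}\{E(O\mid V)\}}\in[0,1],\tag{4}$$
where $\omega$ is arbitrary if $v=1$. The extreme values are
$$e_0=m^2,\qquad e_1=m^2/v.$$

Thus $e_0$ is the efficiency of the ordinary log-rank test under simple randomization. The value $e_1$ is attained under *full stratification*, meaning that (D1) holds and $E(O\mid V)$ is a function of $Z$. For continuous covariates, $e_1$ is the supremum over finite stratifications.

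By Theorem 1 of Ye et al. (2024), their covariate-adjusted log-rank test also has efficiency $e_\omega$. For that test, $\omega$ is the fraction of $\operatorname{var}\{E(O\mid V)\}$ explained linearly by the adjustment covariates. Its best efficiency is again $e_1$, so the results below apply to it.

## 3 Theorems and Examples

### 3.1 A square-root law

Omitting covariates shrinks the mean of the test's numerator by the factor $m$. Full stratification shrinks its variance by the factor $v$. We compare these factors under the following condition.

- **(C4)** $P(C\ge t\mid V)=G(t)e^{-c(r)t}$, where $G$ is a survival function vanishing beyond $\tau$, $c\ge0$ is bounded, and $q=r+c(r)$ is nondecreasing in $r$.

Covariate-free censoring is the case $c=0$. The condition also allows sicker patients to drop out faster.

For $t\ge0$, let $L(t)=Ee^{-qt}$, and let $E_t$ denote expectation after reweighting by $e^{-qt}/L(t)$. Then $\lambda(t)=E_t(r)$ on $[0,\tau]$, and we use this formula to define $\lambda$ beyond $\tau$. Since $\lambda'(t)=-\operatorname{cov}_t(r,q)\le0$, the pooled hazard is nonincreasing. With $w(t)=L(t)\operatorname{var}_t(r)$, definition (3) gives
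$$d(1-m)=\int_0^\tau tG(t)w(t)\,dt.\tag{5}$$

Next, $E(O\mid V)=\int_0^\tau G(t)e^{-qt}\{r-\lambda(t)\}\,dt$. Squaring and taking expectations gives
$$d(1-v)=\iint G(s)G(t)L(s+t)\,E_{s+t}\big[\{r-\lambda(s)\}\{r-\lambda(t)\}\big]\,ds\,dt.$$
Centre both factors at $\lambda(s+t)$, and write $(G*G)(t)=\int_0^tG(s)G(t-s)\,ds$. We obtain
$$\begin{aligned}d(1-v)={}&\int_0^{2\tau}(G*G)(t)\,w(t)\,dt\\&+\iint G(s)G(t)L(s+t)\{\lambda(s)-\lambda(s+t)\}\{\lambda(t)-\lambda(s+t)\}\,ds\,dt.\end{aligned}\tag{6}$$

The double integral is nonnegative because $\lambda$ is monotone. In (5) and in the first term of (6), the covariate distribution enters only through the same function $w\ge0$. Hence $1-v\ge\kappa(1-m)$, where
$$\kappa=\inf_{0<t\le\tau}\frac{(G*G)(t)}{tG(t)}\in(0,1]$$
depends only on $G$.

In particular, $\kappa=1$ if $G$ is *new better than used* (NBU), that is, $G(s+t)\le G(s)G(t)$ for all $s,t\ge0$ (Barlow and Proschan, 1975). Substituting in (4) proves the following theorem.

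**Theorem 1.** *In the setting of Section 2, assume (C4). Then, for $0\le\omega\le1$,*
$$\frac1{e_\omega}\le\frac{1-\omega\kappa}{e_0}+\frac{\omega\kappa}{\sqrt{e_0}}.\tag{7}$$
*In particular, if $G$ is NBU on the baseline cumulative hazard scale, then*
$$e_1\ge\sqrt{e_0}.\tag{8}$$

Let $n_S$, $n_L$ and $n_{CL}$ be the sample sizes giving equal local power to the score test, the log-rank test under simple randomization, and $T_{CL}$ under full stratification. Asymptotically, (8) says that
$$n_{CL}\le\sqrt{n_Ln_S}\le(n_L+n_S)/2.$$

The NBU condition holds for a common follow-up time, whatever the baseline hazard. It also holds for uniform accrual with independent exponential dropout when the baseline hazard is nonincreasing. Indeed, the censoring survival function is then log-concave, and hence NBU, in the original time. The change of time preserves this property because the inverse cumulative hazard is superadditive.

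**Corollary 1.** *Assume (C4) with $G$ NBU, and let $R^2=1-v$ be the fraction of the variance of $O$ explained by $V$. Then*
$$1-R^2\le m\le\sqrt{1-R^2},\qquad e_1\ge1-R^2.$$

This follows from $m^2\le v\le m$. For example, if full stratification or optimal adjustment saves 10% of the patients, correct Cox modelling can save at most 10% of the remainder. Also, $m$ is the local factor by which omitting covariates attenuates the log hazard ratio. The corollary therefore bounds non-collapsibility near the null by an explained variation.

Without censoring, $v\le m$ can also be deduced from the classical inequality $\operatorname{var}\{g(\xi)\}\le E\{\xi g'(\xi)^2\}$ for a standard exponential $\xi$ (Cacoullos, 1982). Identity (6) supplies the dependence on censoring and the exact remainder.

### 3.2 Upper bounds

A bound in the other direction must show that $v$ cannot be too close to $m^2$. The gap between them measures how far the log-rank residual is, within strata, from a multiple of the Cox residual $\delta-rX$.

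Under covariate-free censoring, $\lambda$ is the hazard of a mixture of exponentials, whose density is log-convex. Appendix A.2 uses this to prove
$$m-v\le\sqrt{3(1+2b)(v-m^2)}+4b\log(1/b),\tag{9}$$
where $b=E\{e^{-rC}(1-e^{-rC})\}/d$. The next theorem is deduced from (9) in Appendix A.3.

**Theorem 2.** *In the setting of Section 2, assume that censoring is covariate-free.*

*(a) For all covariate and censoring distributions,*
$$\frac1{e_1}\ge1+\frac{(1-\sqrt{e_0})^5}{160}.$$

*(b) Uniformly over these distributions, as $e_0\to0$,*
$$e_1\le\frac34+O\{\sqrt{e_0}\log(1/e_0)\}.$$

*(c) In the uncensored limit, where $C\equiv\tau\to\infty$, and with $m=\sqrt{e_0}$,*
$$m\le e_1\le\frac{3+2m+\sqrt{(3-2m)(3+6m)}}8.\tag{10}$$

Since $e_\omega\le e_1$, the upper bounds hold for every design in Section 2.1, every stratification and every choice of adjustment covariates. Part (a) makes the strict inequality of Ye and Shao uniform, although its constant and exponent are not optimized. By part (b), when omitting covariates is very costly, these log-rank tests need in the limit at least one third more patients than the score test.

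### 3.3 Sharpness

The extremal populations have strata with widely separated risks. While one stratum is failing, the riskier strata have already failed and the safer ones remain at risk. Its contribution then depends only on the fraction $a$ of the risk set that it occupies.

For $U$ uniform on $(0,1)$, define
$$m_a=\operatorname{cov}\{\log(1-a+aU),\log U\}=\int_0^1\frac{au\log(1/u)}{1-a+au}\,du,$$
$$v_a=\operatorname{var}\{\log(1-a+aU)\}=1-\frac{(1-a)\log^2(1-a)}{a^2}.$$
Both extend continuously to $[0,1]$, with $m_1=v_1=1$. As $a\to0$, $m_a\sim a/4$ and $v_a\sim a^2/12$.

**Theorem 3.** *Each limit below is achieved along a sequence of models satisfying Section 2, with $V=Z$ finite-valued and $W$ scalar.*

*(a) For any fixed covariate-free censoring distribution and any $a,x\in(0,1]$, one can have $(m,v)\to(xm_a,xv_a)$. In particular, $(e_0,e_1)$ can approach $(x^2,x)$ for every $x\in(0,1]$, and can approach $(0,3/4)$.*

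*(b) For any $x,k\in(0,1]$, one can have covariate-free censoring with $\kappa\ge k$, together with $m\to x$ and $1-v\to k(1-x)$.*

*(c) If censoring may depend on $Z$, then $(e_0,e_1)$ can approach any $(x,y)$ with $0<x\le y\le1$.*

The proof is in Appendix A.4. Part (a) shows that (8) is sharp at every $e_0$, for each covariate-free NBU censoring distribution. It also shows that $3/4$ cannot be lowered. This constant is the familiar efficiency of the Wilcoxon test under proportional hazards. It appears because log-rank scores are nearly linear in the ranks within a stratum that occupies a small part of the risk set.

Part (b) shows that (7) is sharp for every $\kappa$. Letting $k\to0$ shows that early losses to follow-up can remove the entire benefit of stratification.

Part (c) shows that (1) is the best possible statement under (C1)–(C3). With stratum-dependent follow-up, the design can come arbitrarily close to correct modelling, however inefficient the ordinary log-rank test is.

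## 4 Numerical Results

Table 1 evaluates the formulas in the uncensored limit. The first three rows have two equally likely strata with hazard ratio $\rho$, for which
$$1-m=\frac{(\rho-1)^2}2\sum_{j\ge0}\frac{(-1)^j}{\{\rho+j(\rho-1)\}^2},\qquad1-v=\left\{\int_0^1\frac{(\rho-1)u^{\rho-1}}{1+u^{\rho-1}}\,du\right\}^2.$$
The other rows are the limits in Theorem 3(a) with $x=1$.

**Table 1.** Efficiencies and the bounds in (10).

| Population | $e_0$ | Lower bound | $e_1$ | Upper bound |
|---|---|---|---|---|
| Two strata, $\rho=2$ | 0.830 | 0.911 | 0.917 | 0.998 |
| Two strata, $\rho=3$ | 0.692 | 0.832 | 0.848 | 0.991 |
| Two strata, $\rho=4$ | 0.611 | 0.782 | 0.808 | 0.986 |
| Separated, $a=0.9$ | 0.315 | 0.561 | 0.911 | 0.947 |
| Separated, $a=0.75$ | 0.125 | 0.354 | 0.857 | 0.892 |
| Separated, $a=0.5$ | 0.032 | 0.178 | 0.806 | 0.829 |

We make three observations.

1. In the two-stratum examples, $e_1$ is within 0.03 of $\sqrt{e_0}$. The lower bound is thus informative at ordinary hazard ratios.
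2. In the separated examples, $e_1$ is within 0.04 of the upper bound.
3. The upper bound in (10) does not extend to censored data. Let $r=1$ with probability $3/4$, let $r\to0$ otherwise, and take $C\equiv\log15$. Then $e_0\approx0.305$ and $e_1\approx0.983$, while the right side of (10) is about 0.945.

## 5 Conclusions

Under a true Cox model with baseline covariates and local alternatives, our findings are as follows.

1. Under (C4) with $G$ NBU, full stratification with calibration removes at least half of the excess sample size of the log-rank test.
2. Under covariate-free censoring, a loss always remains when $e_0<1$, and it is bounded below in terms of $e_0$ alone.
3. Neither conclusion holds without conditions on censoring.

For a given limit $e_0\in(0,1)$, the extreme limits of $e_1$ are summarized below.

| Censoring | Smallest $e_1$ | Largest $e_1$ |
|---|---|---|
| May depend on covariates | $e_0$ | $1$ |
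| Covariate-free | $e_0$ | Below 1; tends to $3/4$ as $e_0\to0$ |
| Covariate-free and NBU | $\sqrt{e_0}$ | Below 1; tends to $3/4$ as $e_0\to0$ |

We have not determined the exact largest value at intermediate $e_0$ in the last two rows. Time-varying covariates, misspecified models and other weighted log-rank statistics are not covered.

## Appendix

### A.1 A representation of $m$ and $v$

Given $(V,C)$, the process $M(s)=\delta1\{X\le s\}-r\min(s,X)$ is a martingale. Write $M=M(\tau)=\delta-rX$. Direct integration shows that, for $t\le C$,
$$e^{-rt}-1\{T>t\}=\int_0^te^{-r(t-s)}\,dM(s).$$
Since $O=1-1\{T>C\}-\int_0^C\lambda(t)1\{T>t\}\,dt$, it follows that
$$O-E(O\mid V,C)=\int_0^CK(s)\,dM(s),$$
where $K=K_1+K_2$ and
$$K_1(s)=\int_s^C\lambda(t)e^{-r(t-s)}\,dt,\qquad K_2(s)=e^{-r(C-s)}.$$

For functions of $(s,V,C)$, define
$$\langle g_1,g_2\rangle=\frac1d\,E\int_0^Cg_1g_2\,re^{-rs}\,ds,$$
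so that $\|1\|=1$. The martingale isometry and Fubini's theorem give
$$\begin{aligned}E(OM)=d\langle K,1\rangle&=E\Big\{rCe^{-rC}+\int_0^Ct\lambda(t)re^{-rt}dt\Big\}\\&=E\int_0^C\big[1-t\{r-\lambda(t)\}\big]re^{-rt}dt=dm.\end{aligned}$$
The last step uses $E[Y(t)\{r-\lambda(t)\}]=0$. Also, $d\|K\|^2=E\{\operatorname{var}(O\mid V,C)\}\le dv$. Writing $\Delta=v-m^2$, we have
$$m=\langle K,1\rangle>0,\qquad\|K\|^2\le v\le1,\qquad\|K-m\|^2\le\Delta.\tag{11}$$

### A.2 Proof of (9)

Under covariate-free censoring, let $S(t)=Ee^{-rt}$ and $f(t)=E(re^{-rt})$. Then $\lambda=f/S$ is nonincreasing, and the Cauchy–Schwarz inequality gives
$$f(t)^2\le f(s)f(2t-s),\qquad0\le s\le2t.\tag{12}$$

**Lemma 1.** *For $u>0$, put*
$$A_1=\int_0^ut\lambda(t)f(t)\,dt,\qquad A_2=\int_0^u\lambda(s)\{S(s)-S(2s)\}\,ds,$$
$$A_3=2\int_0^u\!\!\int_0^y\lambda(x)\lambda(y)\{S(y)-S(x+y)\}\,dx\,dy.$$
*Then $A_1\le\frac32A_2+\frac14A_3$.*

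*Proof.* Write $S(s)-S(2s)=2\int_s^{3s/2}f(2t-s)\,dt$. Discarding $t>u$ and applying (12), we get
$$A_2\ge2\int_0^uf(t)^2\int_{2t/3}^t\frac{ds}{S(s)}\,dt.$$
Because $(1/S)'=f/S^2$,
$$\begin{aligned}A_1-\tfrac32A_2&\le3\int_0^uf(t)^2\int_{2t/3}^t\Big\{\frac1{S(t)}-\frac1{S(s)}\Big\}ds\,dt\\&=\int_0^uf(t)^2\int_{2t/3}^t(3y-2t)\frac{f(y)}{S(y)^2}\,dy\,dt.\end{aligned}$$
Apply (12) with $s=y$, drop the restriction $t\le u$ while keeping $y\le u$, and substitute $x=2(t-y)$. The last expression is then at most
$$\frac12\int_0^u\lambda(y)^2\int_0^y(y-x)f(x+y)\,dx\,dy=\frac12\int_0^u\lambda(y)^2\int_0^y\{S(y)-S(x+y)\}\,dx\,dy.$$
Since $\lambda(y)\le\lambda(x)$ for $x\le y$, this is at most $A_3/4$. ∎

Let $h(s)=e^{-rs}$. Set $u=C$ in Lemma 1 and average over $C$. As $C$ is independent of $r$, the means of $A_1,A_2,A_3$ are $d\langle K_1,1\rangle$, $d\langle K_1,h\rangle$ and $d\|K_1\|^2$. Thus
$$\langle K_1,1\rangle\le\tfrac32\langle K_1,h\rangle+\tfrac14\|K_1\|^2.\tag{13}$$

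Put $\xi=e^{-rC}$, so that $d=E(1-\xi)$ and $bd=E\{\xi(1-\xi)\}$. Integration gives
$$\|K_2\|^2=\langle K_2,h\rangle=b,\qquad\langle h,1\rangle=\frac{1+b}2,\qquad\|h\|^2=\frac{E(1-\xi^3)}{3d}\le\frac{1+2b}3.$$
Since $K_1$ and $K_2$ are nonnegative, (11) yields $\|K_1\|^2\le v-b$. In particular, $b\le v$.

The function $\psi(y)=y+y\log(1/y)$ is concave and satisfies $y\log(1/y)\le(1-y)\psi(y)$ on $(0,1]$. Jensen's inequality with weight $(1-\xi)/d$ gives
$$\langle K_2,1\rangle=E\{\xi\log(1/\xi)\}/d\le\psi(b).$$
Adding this to (13), we obtain
$$m\le\tfrac32\langle K,h\rangle+\tfrac14v-\tfrac34b+b\log(1/b).\tag{14}$$

Finally, $\|h-\langle h,1\rangle\|^2\le(1+2b)/12$. By (11) and the Cauchy–Schwarz inequality,
$$\langle K,h\rangle\le\frac{m(1+b)}2+\sqrt{\frac{(1+2b)\Delta}{12}}.$$
Insert this in (14), use $mb\le b$, and multiply by 4. The result is (9). ∎

### A.3 Proof of Theorem 2

(a) We may assume $m<1$. Put $\epsilon=(1-m)/2$. On the set where $r(C-s)\le\epsilon$, we have $K-m\ge e^{-\epsilon}-m\ge\epsilon$. Given $(V,C)$, the integral of $re^{-rs}$ over this subset of $[0,C]$ is at least
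$$\xi\min(rC,\epsilon)\ge\epsilon\,\xi(1-\xi).$$
Hence (11) gives $\Delta\ge b(1-m)^3/8$.

Now use (9), together with $b\le1$, $\Delta\le1$ and $4b\log(1/b)\le3\sqrt b$:
$$m(1-m)=\Delta+m-v\le4\sqrt\Delta+3\sqrt b\le\frac{(4+3\sqrt8)\sqrt\Delta}{(1-m)^{3/2}}.$$
Since $(4+3\sqrt8)^2<160$ and $\Delta/m^2=1/e_1-1$, part (a) follows.

(b) We may assume $e_1\ge3/4$, so that $b\le v\le4m^2/3$. Dividing (9) by $m$ gives
$$1-O\{m\log(1/m)\}\le\sqrt{3\{1+O(m^2)\}(1/e_1-1)},$$
with absolute constants. Therefore $1/e_1\ge4/3-O\{m\log(1/m)\}$.

(c) Because $r$ is bounded away from 0 and $\infty$, both $m$ and $v$ converge as $\tau\to\infty$, and $b\to0$. Theorem 1 and (9) give
$$0\le m-v\le\sqrt{3(v-m^2)}.$$
Substituting $v=m^2/e_1$ gives $e_1\ge m$ and $(e_1-m)^2\le3e_1(1-e_1)$. The larger root of this quadratic is the right side of (10). ∎

### A.4 Proof of Theorem 3

Successive limits below are turned into a single sequence by a diagonal argument.

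(a) Take finitely many strata with probabilities $p_j>0$ and risks $r=\rho^j$. This is model (2) with $W=Z$ and $\beta=\log\rho$. Put $P_j=p_1+\dots+p_j$ and $a_j=p_j/P_j$.

In stratum $j$, write $T=\rho^{-j}\log(1/U)$ with $U$ uniform, and let $\rho\to\infty$. Since $C>0$, eventually $X=T$ and $\delta=1$, so $d\to1$. Moreover,
$$S(T)=\sum_ip_iU^{\rho^{i-j}}\to P_j(1-a_j+a_jU).$$
Thus $O=\delta+\log S(X)$ converges to a constant plus $\log(1-a_j+a_jU)$, and $M\to1+\log U$. Both convergences hold in $L^2$, because $p_jU\le S(X)\le1$ and $|M|\le1+|\log U|$. Using $dm=E(OM)$, we obtain
$$(m,v)\to\sum_jp_j\,(m_{a_j},v_{a_j}).\tag{15}$$

For $a,x\in(0,1)$, use $2J$ strata. Set $P_j=x(1-a)^{J-j}$ for $j\le J$, and give each remaining stratum probability $(1-x)/J$. As $J\to\infty$:

- the first stratum has vanishing probability;
- strata $2,\dots,J$ have $a_j=a$ and total probability tending to $x$;
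- the other strata have $a_j\le1/(Jx)\to0$.

So (15) tends to $(xm_a,xv_a)$. The cases $a=1$ and $x=1$ follow by continuity. Taking $a=1$ gives $(e_0,e_1)\to(x^2,x)$. Taking $x=1$ and $a\to0$ gives $(e_0,e_1)\to(0,3/4)$.

(b) Modify any model by replacing $C$ with $\min(C,\epsilon)$ with probability $1-k$, independently of everything else. For $t>\epsilon$, this multiplies $P(X\ge t\mid V)$ by $k$, and it leaves $\lambda$ unchanged. As $\epsilon\to0$, each of $d$, $d(1-m)$ and $E(O\mid V)$ tends to $k$ times its original value. In the limit, the modification therefore maps
$$(m,\,1-v)\mapsto(m,\,k(1-v)).\tag{16}$$
Apply it to the models of part (a) with $a=1$ and $C\equiv\tau$. The modified $G$ equals 1 on $[0,\epsilon]$ and $k$ on $(\epsilon,\tau]$. Hence $G(s)G(t-s)\ge kG(t)$ for $0\le s\le t\le\tau$, and $\kappa\ge k$.

(c) Fix $a,\eta\in(0,1)$. Stratum 0 has probability $a$, risk $r=1$ and $C=\tau$. All other patients have $r=\eta$ and $C=\min(C',\tau)$, where $C'$ is exponential with rate $1-\eta$. Split them into $J$ equally likely strata, with $C'$ confined in stratum $j$ to the $j$th of $J$ equiprobable intervals. Model (2) holds with $W=1\{Z\ne0\}$.

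In both risk groups, $P(X\ge t)=e^{-t}$ on $[0,\tau]$. Therefore $\lambda(t)\equiv a+(1-a)\eta$. Let $\eta\to0$ and then $\tau\to\infty$. We have $d\to a$, and (3) gives
$$d(1-m)\to a(1-a)\int_0^\infty te^{-t}dt=a(1-a),$$
so $m\to a$. The residual $O$ converges in $L^2$ to $1-aT$ in stratum 0, and to $-aC'$ elsewhere. Hence
$$dv\to a^3+(1-a)a^2E\{\operatorname{var}(C'\mid Z)\mid Z\ne0\}.$$
The last expectation vanishes as $J\to\infty$, so $(m,v)\to(a,a^2)$.

Applying (16) now gives
$$e_0\to a^2,\qquad e_1\to\frac{a^2}{1-k(1-a^2)}.$$
As $k$ ranges over $(0,1]$, the second limit ranges over $(a^2,1]$. Taking the closure completes the proof. ∎

## References

Barlow, R. E. and Proschan, F. (1975) *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Cacoullos, T. (1982) On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 10, 799–809.

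Gail, M. H., Wieand, S. and Piantadosi, S. (1984) Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71, 431–444.

Hodges, J. L. and Lehmann, E. L. (1956) The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.*, 27, 324–335.

Kong, F. H. and Slud, E. (1997) Robust covariate-adjusted logrank tests. *Biometrika*, 84, 847–862.

Lagakos, S. W. and Schoenfeld, D. A. (1984) Properties of proportional-hazards score tests under misspecified regression models. *Biometrics*, 40, 1037–1048.

Lu, X. and Tsiatis, A. A. (2008) Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika*, 95, 679–694.

Morgan, T. M. (1986) Omitting covariates from the proportional hazards model. *Biometrics*, 42, 993–995.

Oakes, D. and Feng, C. (2010) Combining stratified and unstratified log-rank tests in paired survival data. *Statist. Med.*, 29, 1735–1745.

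Oakes, D. and Jeong, J.-H. (1998) Frailty models and rank tests. *Lifetime Data Anal.*, 4, 209–228.

Schoenfeld, D. A. and Tsiatis, A. A. (1987) A modified log rank test for highly stratified data. *Biometrika*, 74, 167–175.

Shao, J., Yu, X. and Zhong, B. (2010) A theory for testing hypotheses under covariate-adaptive randomization. *Biometrika*, 97, 347–360.

Ye, T. and Shao, J. (2020) Robust tests for treatment effect in survival analysis under covariate-adaptive randomization. *J. R. Statist. Soc. B*, 82, 1301–1323. arXiv:1811.07232.

Ye, T., Shao, J. and Yi, Y. (2024) Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. *Biometrika*, 111, 691–705. arXiv:2201.11948.

Zhang, B., Chen, Y., Du, Y. and Wang, T. (2026) Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints: theory and practical recommendations. arXiv:2608.06774.

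Zhou, J., Liu, Q., Mo, M. and Xia, A. (2026) Improving power in randomized controlled trials with time-to-event endpoints: a risk-free approach. arXiv:2605.27711.
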